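# The memory requirements of error criteria for augmented Lagrangians

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies how much a stopping test for augmented Lagrangian subproblems must remember in order to ensure convergence on all convex problems with a saddle point. The penalty parameter is fixed, the subproblem solver is arbitrary, and the test must accept all points close enough to an infeasible subproblem minimizer. We first show that every such test that examines only a bounded number of recent iterates admits a cycle on a smooth, strongly convex problem. We then work in Rockafellar's parametric duality framework, with $n$ variables and at least two multipliers. There, a convergent semialgebraic test that offers a history-independent tolerance in $\nu$ directions must have $\nu\le n-1$. It must also store at least $\nu+1$ real numbers beyond any fixed number of recent iterates. The criterion of Eckstein and Silva attains both bounds, so its auxiliary $n$-vector has minimal length within this class. We also prove quantitative bounds for bounded domains and for tests with finitely many states. Finally, we give convergent criteria that store $\nu+2$ numbers, and one that stores a single scalar.

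**Mathematics Subject Classification** 90C25 · 90C30 · 90C60

## 1 Introduction, background, and summary

This paper proves lower bounds that apply to whole classes of rules for truncating augmented Lagrangian subproblems. For concreteness, we begin with the problem

$$
\min\ f(x)\quad\text{s.t.}\quad h(x)=0, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ is convex and differentiable and $h:\mathbb R^n\to\mathbb R^m$ is affine. Given a penalty $c>0$, the method of multipliers computes

$$
x^k\approx\operatorname*{arg\,min}_x\Big\{f(x)+\langle p^{k-1},h(x)\rangle+\frac c2\|h(x)\|^2\Big\},\qquad p^k=p^{k-1}+c\,h(x^k). \tag{2}
$$

Let $y^k$ be the gradient of the minimand at $x^k$, and let $u^k=-h(x^k)$. We call $y^k$ the *error* and $u^k$ the *residual*. An *error criterion* decides whether a trial point is good enough to serve as $x^k$.

Rockafellar's criteria [15] bound the optimality gap of the subproblem, which is usually unknown. Eckstein [5] obtained a test that needs only $x^k$ and $y^k$, together with a prescribed summable sequence. The relative criteria of Solodov and Svaiter [17] need no such sequence, but they give a gradient test only after a proximal term is added to (2). Their extension to degenerate metrics [1] requires the residual of the inclusion to lie in the range of the metric, which for (2) means $y^k=0$.

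Eckstein and Silva [7] found a relative gradient test for the unmodified subproblem. For $\sigma\in[0,1)$, it reads

$$
\frac2c\big|\langle w^{k-1}-x^k,y^k\rangle\big|+\|y^k\|^2\le\sigma\|u^k\|^2,\qquad w^k=w^{k-1}-c\,y^k. \tag{3}
$$

Later work established convergence of the whole multiplier sequence [2] and local rates [19], and extended (3) to the ADMM [8] and to relaxed multiplier steps [9].

The vector $w^k$ affects neither the subproblem nor the multiplier update. According to [7, Sect. 7], it nevertheless appears to be necessary: attempts to do without it led to tests involving the unknown solution. That paper also asks whether the simpler test

$$
\|y^k\|^2\le\sigma\|u^k\|^2, \tag{4}
$$

which performed well in [6,7], is convergent. Tests resembling (4) have a classical local theory under second-order conditions [3].

We address the general question behind these remarks: what must *any* convergent criterion remember? In summary, our results for a fixed penalty and an arbitrary solver are as follows.

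- **Recent iterates are never enough** (Proposition 1). Take any test that sees only the last $M$ iterates and accepts all points near an infeasible subproblem minimizer. It admits a cycle on a smooth, strongly convex problem with three variables and two constraints. The test may be discontinuous, may use derivatives of all orders, and may have arbitrarily small tolerances.
- **The vector $w^k$ has minimal length** (Proposition 2). Whatever the history, (3) accepts every error of norm at most $\sqrt\sigma\|u^k\|$ in a subspace of dimension $n-1$. For general convex problems with $m\ge2$, no convergent criterion has such a guarantee in all $n$ directions. A semialgebraic criterion that has it in $\nu$ directions needs $\nu+1$ auxiliary numbers, for every $M$.
- **Without that memory, the tolerance is quadratic** (Proposition 3). On polyhedral problems confined to a ball of radius $R$, a convergent semialgebraic criterion with fewer than $\nu$ auxiliary numbers must sometimes reject errors of size $O(c\|u^k\|^2/R)$ in every $\nu$-dimensional subspace. An arbitrary criterion with $b$ bits of auxiliary state can improve on this size by a factor of at most $O(2^{b/\nu})$.
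- **These bounds are attained or nearly attained** (Propositions 4 and 5). In particular, one scalar suffices for convergence. With $r_0=0$, one may use

$$
\frac2c\Big(|\langle x^k,y^k\rangle|+r_{k-1}\|y^k\|\Big)+\|y^k\|^2\le\sigma\|u^k\|^2,\qquad r_k=r_{k-1}+c\|y^k\|. \tag{5}
$$

Two other lines of research give memory bounds in convex optimization. Ryu [16] and Malitsky and Tam [11] determine how many vectors a frugal resolvent splitting must store. The papers [12,13,18] study how limited memory increases the number of oracle queries. In both settings the algorithm determines its own iterates. An error criterion only approves points proposed by a solver, and the issue here is whether the method converges at all. We are not aware of earlier memory bounds for error criteria.

Section 2 defines the model, and Sect. 3 treats bounded windows of iterates. Sections 4 and 5 prove the lower bounds on auxiliary memory. Section 6 gives the matching criteria, and Sect. 7 discusses the limits of the results.

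## 2 Duality framework and an abstract model of error criteria

As in [7], we use the parametric duality framework of [14]. A *problem* is a closed proper convex function $F:\mathbb R^n\times\mathbb R^m\to(-\infty,+\infty]$, and the goal is to minimize $F(\cdot,0)$. A pair $(x^*,p^*)$ is a *saddle point* if $(0,p^*)\in\partial F(x^*,0)$. An inexact multiplier step is

$$
(y^k,p^k)\in\partial F(x^k,u^k),\qquad p^k=p^{k-1}-c\,u^k. \tag{6}
$$

To recover (2), set $F(x,u)=f(x)$ when $h(x)+u=0$, and $F(x,u)=+\infty$ otherwise.

A *record* is a tuple $\omega=(x,y,u,p,\varphi)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^m\times\mathbb R^m\times\mathbb R$. It is *valid* for $F$ if $(y,p)\in\partial F(x,u)$ and $\varphi=F(x,u)$. It is *exact* if $y=0$.

Fix $n$, $m$, and $c$. A *criterion* has a window length $M\ge1$, a set $S$ of auxiliary states, and an initial state. Its *configuration* $(s,W)$ consists of the current state $s\in S$ and the list $W$ of the last $M$ accepted records, or all of them if there are fewer. The criterion accepts or rejects a record $\omega$ as a function of $(s,W,\omega)$. On acceptance, it computes a new state as a function of the same data. We impose one requirement:

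**(T)** In every configuration, each exact record with $u\ne0$ has a neighborhood consisting of accepted records.

Condition (T) is what makes a convergent inner loop stop. The tests (3), (4), and (5) satisfy it when $\sigma>0$.

A *run* on $F$ is a finite or infinite sequence of valid records that satisfy (6) and are accepted in turn. A criterion is *safe* if $\inf_k\|u^k\|=0$ for every infinite run on every problem with a saddle point. This is much less than the convergence proved in [7], so lower bounds for safe criteria apply to convergent ones.

A *$\nu$-disc of radius $\tau$* is a set $\{y\in V:\|y\|\le\tau\}$, where $V\subseteq\mathbb R^n$ is a subspace of dimension $\nu$. A criterion is *relative in $\nu$ directions* if, for each $(x,u,p,\varphi)$ with $u\neq0$, there is a $\tau>0$ such that in every configuration the set

$$
\{y:(x,y,u,p,\varphi)\text{ is accepted}\}
$$

contains a $\nu$-disc of radius $\tau$. The subspace may depend on the past, but the radius may not. Every criterion is relative in $0$ directions. For $\sigma>0$, criterion (3) is relative in $n-1$ directions, with $V\subseteq(w-x)^\perp$ and $\tau=\sqrt\sigma\|u\|$.

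A solver can exploit such a tolerance. On a smooth, strongly convex subproblem, an exact search along the line through the trial point and $w$ produces $y\perp w-x$ without increasing the objective. Test (3) then reduces to (4).

Counting real numbers requires some regularity, since one number can otherwise encode many. A criterion is *semialgebraic* if $S$, the set of accepted triples $(s,W,\omega)$, and the graph of the state update are semialgebraic. This covers every test and update built from a bounded number of arithmetic operations, roots, and comparisons. We measure its memory by $\dim S$, so a finite state set has memory zero.

We use the following standard facts [4, Chaps. 2, 4, and 6].

- Sets defined from semialgebraic sets by first-order formulas are semialgebraic.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- Semialgebraic maps do not increase dimension. A finite union has the largest dimension of its members.
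- A semialgebraic family of $q$-dimensional fibers over a $d$-dimensional base has dimension $d+q$.
- If $A\ne\emptyset$ is semialgebraic, then $\dim(\operatorname{cl}A\setminus A)<\dim A$.

## 3 Criteria with a bounded window

All our examples rest on one closed path in a two-dimensional multiplier space. The multiplier moves along a line for $K$ short steps, of which the first $M$ are exact. It then returns to its starting point in three long exact steps. The purpose of the $M$ short exact steps is to remove the return trip from the window before any error is made.

Let $t=20M$, $K=101t$, and $e=(1,0)$. Define the points

$$
a_0=Ke,\qquad a_1=t(1,7),\qquad a_2=t(-1,1),\qquad a_3=0.
$$

Put $g_0=e$ and $g_i=a_i-a_{i-1}$ for $i=1,2,3$, so that

$$
g_1=t(-100,7),\qquad g_2=t(-2,-6),\qquad g_3=t(1,-1).
$$

Finally, let $(b_0,b_1,b_2,b_3)=(0,7t^2,t^2,-1)$ and $\ell_i(p)=b_i+\langle g_i,p\rangle$.

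**Lemma 1** *The functions $\ell_0,\dots,\ell_3$ have the following properties.*

1. *For $1\le j\le M$, $\ell_0$ is strictly smaller than the others at $je$.*
2. *For $i=1,2,3$, $\ell_i$ is strictly smaller than the others at $a_i$.*
3. *For $1\le j\le K$ and all $i$, $\ell_0(je)-\ell_i(je)\le K^2$.*

*Moreover, $0$ lies in the convex hull of $g_0,g_1,g_2$.*

*Proof* Direct evaluation gives:

| $p$ | $\ell_0$ | $\ell_1$ | $\ell_2$ | $\ell_3$ |
|---|---|---|---|---|
| $je$ | $j$ | $7t^2-100tj$ | $t^2-2tj$ | $tj-1$ |
| $a_1$ | $t$ | $-44t^2$ | $-43t^2$ | $-6t^2-1$ |
| $a_2$ | $-t$ | $114t^2$ | $-3t^2$ | $-2t^2-1$ |
| $a_3$ | $0$ | $7t^2$ | $t^2$ | $-1$ |

If $1\le j\le t/20$, the last three entries of the first row are at least $2t^2$, $0.9t^2$, and $19j$. This proves the first claim, and the other rows prove the second. For $j\le K$, each difference in the third claim is at most $K(1+100t)\le K^2$. Finally, $614t\,g_0+6g_1+7g_2=0$. □

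Let $\mathcal S$ be the class of infinitely differentiable, strongly convex functions with bounded Hessian. We will turn the path into a problem by interpolation, as is done for cycles of first-order methods in [10]. The next lemma also prescribes the function near each data point.

**Lemma 2** *Let $H$ be symmetric positive definite, and let finitely many triples $(x^j,G^j,f_j)$ satisfy*

$$
f_l>f_j+\langle G^j,x^l-x^j\rangle\qquad\text{for all }l\ne j. \tag{7}
$$

*Then there is an $f\in\mathcal S$ such that, near each $x^j$,*

$$
f(x)=f_j+\langle G^j,x-x^j\rangle+\tfrac12\langle x-x^j,H(x-x^j)\rangle.
$$

*Proof* Take $0<\beta<\lambda_{\min}(H)$ and $B=(H-\beta I)^{1/2}$. Choose an even $C^\infty$ function $\zeta$ with $\zeta(0)=0$ such that $0\le\zeta''\le1$, $\zeta''=1$ near $0$, and $\zeta''=0$ outside $[-\beta,\beta]$. Then $0\le\zeta(s)\le\beta|s|$. The function $x\mapsto\zeta(\|Bx\|)$ is convex and $C^\infty$, with bounded first and second derivatives. Set

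$$
\phi_j(x)=f_j+\langle G^j,x-x^j\rangle+\tfrac\beta2\|x-x^j\|^2+\zeta\big(\|B(x-x^j)\|\big).
$$

Near $x^j$, this is the required quadratic. By (7), for small $\beta$ there is a $\delta>0$ with $\phi_l(x^l)>\phi_j(x^l)+2\delta$ whenever $l\ne j$.

Let $\Phi$ be the convolution of the function $(s_j)\mapsto\max_js_j$ with an even $C^\infty$ probability density supported in $\{\|s\|_\infty\le\delta\}$. Then $\Phi$ is convex, $C^\infty$, and nondecreasing in each argument, and its first and second derivatives are bounded. Adding a constant to every argument adds that constant to $\Phi$. Also, $\Phi(s)=s_l$ if $s_l>s_j+2\delta$ for all $j\ne l$.

Define $f(x)=\Phi\big((\phi_j(x))_j\big)$. Then $f=\phi_l$ near $x^l$. Furthermore,

$$
f(x)-\tfrac\beta2\|x\|^2=\Phi\big((\phi_j(x)-\tfrac\beta2\|x\|^2)_j\big).
$$

Each argument on the right is convex with bounded first and second derivatives. The right side is therefore convex with bounded Hessian, and $f\in\mathcal S$. □

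The following result allows the test more information than the records of Sect. 2 contain.

**Proposition 1** *Fix $c>0$ and $M\ge1$. Consider the problems (1) with $x=(\xi,v)\in\mathbb R\times\mathbb R^2$, $h(x)=v$, and $f\in\mathcal S$. Suppose that a test has these two properties:*

- *Its decision depends only on the trial point, the last $M$ accepted points, the multipliers before and after those steps, and the values and derivatives of $f$, of any order, at those points.*
- *Whenever the minimizer of the current subproblem is infeasible, it accepts every point in some neighborhood of that minimizer.*

*Then for some $f\in\mathcal S$, the method (2) with $p^0=0$ has a periodic sequence of accepted iterates with $\|h(x^k)\|\ge1/2$ for all $k$.*

*Proof* Dividing the objective and the multipliers by $c$ reduces the claim to the case $c=1$.

First, we run the method for $K$ steps on the auxiliary objective

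$$
\hat f(\xi,v)=\frac12\xi^2+\frac1{2\mu}\|v-e\|^2,
$$

where $\mu>0$ will be chosen below. The subproblems separate in $\xi$ and $v$. Starting from $p^0=0$, their minimizers are $(0,v^j)$, where

$$
v^j=(1+\mu)^{-j}e,\qquad p^j=v^1+\dots+v^j=(e-v^j)/\mu.
$$

An error in $\xi$ does not change the multiplier. By the second hypothesis, we may therefore choose accepted points $x^j=(\xi_j,v^j)$ successively, with

$$
\xi_j=0\quad(1\le j\le M),\qquad 0<\xi_j\le\mu\quad(M<j\le K).
$$

For these $j$, put $\eta_j=\xi_j$ and $f_j=\hat f(x^j)=\frac12\xi_j^2+\frac\mu2\|p^j\|^2$. Then $\nabla\hat f(x^j)=(\eta_j,-p^j)$.

Next, we append three distant points $x^j=(\xi_j,v^j)$. For $j=K+i$ with $i=1,2,3$, and for some $Z>0$, set

$$
\xi_j=-Z,\qquad p^j=a_i,\qquad v^j=p^j-p^{j-1},\qquad f_j=b_i,\qquad\eta_j=0.
$$

Let $G^j=(\eta_j,-p^j)$ for all $j\le K+3$. Condition (7) becomes

$$
f_l+\langle p^j,v^l\rangle-\eta_j(\xi_l-\xi_j)>f_j+\langle p^j,v^j\rangle\qquad(l\ne j). \tag{8}
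$$

As $\mu\to0$, the triple $(f_j,v^j,p^j)$ tends to $(b_0,g_0,je)$ for $j\le K$ and to $(b_i,g_i,a_i)$ for $j=K+i$. The convergence is uniform over the choices of $\xi_j\in[0,\mu]$. We verify (8) in three cases.

- If $j,l\le K$, it follows from strict convexity of $\hat f$, since $v^j\ne v^l$.
- If $j>K$, or if $j\le M$ and $l>K$, then $\eta_j=0$ and $Z$ does not appear. The limit of (8) as $\mu\to0$ is one of the strict inequalities in parts 1 and 2 of Lemma 1. We fix $\mu$ so small that all these cases hold and every $\|v^j\|$ is at least $1/2$. We then fix $\xi_1,\dots,\xi_K$ as above.
- If $M<j\le K<l$, the left side contains the term $\xi_j(Z+\xi_j)$ with $\xi_j>0$. Thus (8) holds once $Z$ is large.

Apply Lemma 2 with $H=\nabla^2\hat f$. The resulting $f\in\mathcal S$ agrees with $\hat f$ near $x^1,\dots,x^K$.

Since $p^{K+3}=p^0$, repeating $x^1,\dots,x^{K+3}$ periodically is consistent with the multiplier update. The subproblem gradient at $x^j$ is $G^j+(0,p^j)=(\eta_j,0)$. The steps with $j\le M$ or $j>K$ are therefore exact and infeasible, so they are accepted. At a step with $M<j\le K$, the test sees only $x^{j-M},\dots,x^j$ and their associated data. These are the same data that it accepted for $\hat f$. By induction, every step of every period is accepted. □

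Proposition 1 covers (4), every variant of it with a smaller positive function of $\|u^k\|$ on the right, and corresponding tests on the Newton decrement. It does not cover summable criteria, because the iteration counter is a form of memory.

## 4 A lower bound on the auxiliary state

We now allow auxiliary states. Throughout this section and the next, $m\ge2$ and $\mathbb R^2$ is regarded as a subspace of $\mathbb R^m$.

For $z\in\mathbb R^n$ and $\epsilon>0$, put

$$
x_0=0,\qquad x_1=x_2=x_3=z,\qquad u_i=-\epsilon g_i,\qquad\varphi_i=c\epsilon^2b_i,
$$

and define the polyhedral function

$$
F_{z,\epsilon}(x,u)=\min\Big\{\sum_{i=0}^3\alpha_i\varphi_i\ :\ \alpha\ge0,\ \sum_{i=0}^3\alpha_i=1,\ \sum_{i=0}^3\alpha_i(x_i,u_i)=(x,u)\Big\},
$$

with $\min\emptyset=+\infty$. By the last claim of Lemma 1, minimizing $F_{z,\epsilon}(\cdot,0)$ is a feasible and bounded linear program. It therefore has a saddle point. Every primal solution is a positive multiple of $z$, and $\|x\|\le\|z\|$ throughout the domain.

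Suppose that the index $i$ minimizes

$$
\varphi_l-\langle y,x_l\rangle-\langle p,u_l\rangle=c\epsilon^2\ell_l\big(p/(c\epsilon)\big)-\langle y,x_l\rangle
$$

over $l$. Taking convex combinations shows that $(x_i,y,u_i,p,\varphi_i)$ is valid for $F_{z,\epsilon}$. Write

$$
\omega_j(y)=(0,\ y,\ -\epsilon e,\ c\epsilon je,\ 0),\qquad\bar\omega_i=(z,\ 0,\ u_i,\ c\epsilon a_i,\ \varphi_i).
$$

By Lemma 1, the records $\bar\omega_1,\bar\omega_2,\bar\omega_3$ and $\omega_1(0),\dots,\omega_M(0)$ are valid. For $M<j\le K$, the record $\omega_j(y)$ is valid whenever

$$
\langle y,z\rangle\le-K^2c\epsilon^2. \tag{9}
$$

To prevent a cycle, a criterion must at some point reject the errors satisfying (9). The difficulty in bounding its memory is that accepted errors enter the window and may themselves reveal $z$. We limit this information by drawing the errors from short lists that do not depend on $z$.

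A *stage* is a triple $\gamma=(j,s,W)$, where $M<j\le K$ and $(s,W)$ is a configuration. Let $Y(\gamma)$ be the set of $y$ for which $\omega_j(y)$ is accepted in that configuration. A *menu* assigns to each stage a subset $Y_0(\gamma)\subseteq Y(\gamma)$, possibly empty.

Given a menu, set $W_0=(\omega_1(0),\dots,\omega_M(0))$ and

$$
\mathcal C_{M+1}=\{(M+1,s,W_0):s\in S\}.
$$

For $M<j<K$, let $\mathcal C_{j+1}$ consist of the stages obtained from some $\gamma\in\mathcal C_j$ by accepting $\omega_j(y)$ with $y\in Y_0(\gamma)$. The set $\mathcal C=\bigcup_{j=M+1}^K\mathcal C_j$ does not depend on $z$.

**Lemma 3** *Suppose that $F_{z,\epsilon}$ has no infinite run with $\|u^k\|\ge\epsilon$ for all $k$. Then, for every menu, some finite run on $F_{z,\epsilon}$ from $p^0=0$ leads to a stage $\gamma\in\mathcal C$ such that*

$$
\langle y,z\rangle>-K^2c\epsilon^2\qquad\text{for all }y\in Y_0(\gamma). \tag{10}
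$$

*Proof* Suppose not, and start from $p^0=0$. By (T), the records $\omega_1(0),\dots,\omega_M(0)$ are accepted. Whatever the resulting state is, we are now at a stage in $\mathcal C_{M+1}$.

Since (10) fails there, the menu contains a $y$ satisfying (9). Thus $\omega_{M+1}(y)$ is valid and accepted, and it leads to a stage in $\mathcal C_{M+2}$. We continue in this way through $j=K$, when the multiplier is $c\epsilon a_0$.

The exact records $\bar\omega_1,\bar\omega_2,\bar\omega_3$ then satisfy (6), are accepted, and return the multiplier to $0$. The argument did not depend on the initial configuration, so it can be repeated forever. Every residual has norm at least $\epsilon$, contrary to the hypothesis. □

**Proposition 2** *Let $m\ge2$, and consider a safe criterion, with any window length, that is relative in $\nu\ge0$ directions. Then $\nu\le n-1$. If the criterion is semialgebraic, then*

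$$
\dim S\ge\nu+1.
$$

*Proof* Take $\epsilon=1$. The records $\omega_j(y)$ involve only finitely many values of $(x,u,p,\varphi)$. Hence there is a single $\tau>0$ such that every $Y(\gamma)$ contains a $\nu$-disc of radius $\tau$. By (T), every $Y(\gamma)$ also contains a neighborhood of $0$.

Let $\chi_1,\dots,\chi_n$ be the coordinate vectors of $\mathbb R^n$. For each stage, choose an orthonormal system $Q(\gamma)=(q_1,\dots,q_\nu)$ and a number $\theta(\gamma)\in(0,1]$ such that

$$
Y_0(\gamma)=\{\pm\tau q_i:1\le i\le\nu\}\cup\{\pm\theta(\gamma)\chi_l:1\le l\le n\}\subseteq Y(\gamma).
$$

For this menu, define the bounded sets

$$
\mathcal G=\{(Q(\gamma),\theta(\gamma)):\gamma\in\mathcal C\},\qquad\mathcal G_0=\{Q:(Q,0)\in\operatorname{cl}\mathcal G\}.
$$

Fix a unit vector $\hat z$. For each $R>0$, Lemma 3 with $z=R\hat z$ gives a point $(Q,\theta)\in\mathcal G$ with

$$
|\langle q_i,\hat z\rangle|<\frac{K^2c}{\tau R}\quad(1\le i\le\nu),\qquad\theta\|\hat z\|_\infty<\frac{K^2c}{R}.
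$$

Letting $R\to\infty$ along a subsequence, we conclude that

$$
\text{every unit vector }\hat z\text{ satisfies }Q^\top\hat z=0\text{ for some }Q\in\mathcal G_0. \tag{11}
$$

Each $Q\in\mathcal G_0$ has $\nu$ orthonormal columns, so $\nu\le n-1$.

Now suppose that the criterion is semialgebraic, and let $d=\dim S$. We may choose $Q(\cdot)$ and $\theta(\cdot)$ to be semialgebraic. The set $\mathcal C_{M+1}$ has dimension $d$, and $\mathcal C_{j+1}$ is the union of $2(\nu+n)$ images of $\mathcal C_j$ under semialgebraic maps. Therefore $\dim\mathcal G\le\dim\mathcal C\le d$.

Because $\theta>0$ on $\mathcal G$, the set $\mathcal G_0\times\{0\}$ lies in $\operatorname{cl}\mathcal G\setminus\mathcal G$. It is nonempty by (11), so $0\le\dim\mathcal G_0\le d-1$. It follows that

$$
\dim\{(Q,z):Q\in\mathcal G_0,\ Q^\top z=0\}\le(d-1)+(n-\nu).
$$

By (11), this set projects onto $\mathbb R^n$. Hence $n\le d-1+n-\nu$, as required. □

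Criterion (3) with $0<\sigma<1$ is safe by [7, Proposition 1] and has $\nu=n-1$ and $\dim S=n$. It thus attains both bounds.

The proof also explains the difficulty reported in [7]. On $F_{z,\epsilon}$, the vector $z$ points from the trial point $0$ toward the solution. A safe criterion must at some point make its tolerant directions almost orthogonal to that vector. It must therefore be able to represent the direction of the unknown solution, which in (3) is the role of $w-x$.

The case $\nu=0$ shows that a window and finitely many states do not suffice for a semialgebraic criterion. For example, suppose that $w$ in (3) is reset to the latest iterate every $M$ iterations. Then $w$ is determined by the window and a finite counter, so the modified criterion is unsafe. The finite limit on resets in [7, Sect. 6] cannot be replaced by a periodic schedule.

Records do not include the constraint Jacobian, but supplying it changes little. Indeed, for $m=2$, any $F$ yields a problem with objective $f(\xi,v)=F(\xi,-v)$ and the fixed constraint $v=0$. A record $(x,y,u,p,\varphi)$ for $F$ becomes the record $((x,-u),(y,0),u,p,\varphi)$. Every $(\nu+2)$-disc in $\mathbb R^{n+2}$ contains a $\nu$-disc in $\mathbb R^n\times\{0\}$. The memory bound thus holds for a known constraint map, with a loss of two directions.

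## 5 Bounded domains and finite state sets

The preceding proof moved the solution arbitrarily far away. We now confine the problem to a ball, which the criterion may know in advance. Call a criterion *$(\epsilon,R)$-safe* if it admits no infinite run with all $\|u^k\|\ge\epsilon$ on any problem that has a saddle point and satisfies $\|x\|\le R$ throughout its domain. A safe criterion is $(\epsilon,R)$-safe for all $\epsilon,R>0$.

The next result does not assume that the criterion is relative. It therefore also covers tolerances that depend on a counter or adapt to observed progress.

**Proposition 3** *Let $m\ge2$ and $1\le\nu\le n$, and suppose that one of the following holds:*

- *(a) $\nu=n$;*
- *(b) the criterion is semialgebraic and $\dim S<\nu$;*
- *(c) $S$ is finite.*

*Then there is a constant $\kappa$ with the following property. Whenever the criterion is $(\epsilon,R)$-safe, some finite run on some $F_{z,\epsilon}$ with $\|z\|\le R$ leads to a stage $\gamma$ at which $Y(\gamma)$ contains no $\nu$-disc of radius*

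$$
\tau=\kappa\,\frac{c\epsilon^2}{R}.
$$

*In case (a), one may take $\kappa=K^2$. In case (b), $\kappa$ depends on the criterion but not on $\epsilon$ or $R$. In case (c), one may take $\kappa=C|S|^{1/\nu}$, where $C$ depends only on $n$ and $M$.*

*Proof* In case (a), apply Lemma 3 with $Y_0=Y$ and any $z$ of norm $R$. The vector $y=-\tau z/R$ violates (10), so it does not belong to $Y(\gamma)$.

In the other cases, we use the following menu. If $Y(\gamma)$ contains a $\nu$-disc of radius $\tau$, choose an orthonormal basis $q_1(\gamma),\dots,q_\nu(\gamma)$ of its subspace and let $Y_0(\gamma)=\{\pm\tau q_i(\gamma)\}$. Otherwise, let $Y_0(\gamma)=\emptyset$. Write $\mathcal C'$ for the set of stages in $\mathcal C$ with a nonempty menu.

Suppose that the conclusion fails. Then for every $\|z\|\le R$, the stage supplied by Lemma 3 belongs to $\mathcal C'$. Dividing (10) by $\tau R$ shows that the unit ball $B_n$ satisfies

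$$
B_n\subseteq\bigcup_{\gamma\in\mathcal C'}\Big\{z:\ |\langle q_i(\gamma),z\rangle|<K^2/\kappa\ \text{ for }1\le i\le\nu\Big\}. \tag{12}
$$

In case (c), we have $|\mathcal C'|\le|S|(2\nu)^K$. Comparing volumes in (12), with $\operatorname{vol}B_0=1$, gives

$$
\operatorname{vol}B_n\le|S|\,(2\nu)^K\,(2K^2/\kappa)^\nu\operatorname{vol}B_{n-\nu}.
$$

This is false for $\kappa=C|S|^{1/\nu}$ when $C$ is large enough in terms of $n$ and $M$.

In case (b), choose the bases semialgebraically in $(\gamma,\epsilon,\tau)$ jointly, treating $\epsilon$ and $\tau$ as free positive parameters. The sets

$$
N_{\epsilon,\tau}=\bigcup_{\gamma\in\mathcal C'}\{q_1(\gamma),\dots,q_\nu(\gamma)\}^\perp
$$

then form a semialgebraic family. For fixed $(\epsilon,\tau)$, we have $\dim\mathcal C'\le\dim S$ as in Proposition 2. Thus $\dim N_{\epsilon,\tau}\le\dim S+n-\nu<n$, and $N_{\epsilon,\tau}$ has empty interior.

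We claim that there is a $\delta>0$, independent of $(\epsilon,\tau)$, such that some point of $B_n$ has distance at least $\delta$ from $N_{\epsilon,\tau}$.

The family is described by sign conditions on finitely many polynomials $P_l(\epsilon,\tau,z)$. For fixed $(\epsilon,\tau)$, let $P(z)$ be the product of those that do not vanish identically in $z$, with $P=1$ if there are none. Near any point where $P\ne0$, all the signs are constant. Since $N_{\epsilon,\tau}$ has empty interior, it lies in the zero set of $P$.

Normalize $P$ so that $\max_{B_n}|P|=1$. Its degree is bounded independently of $(\epsilon,\tau)$. By equivalence of norms on polynomials of bounded degree, $\|\nabla P\|\le\Lambda$ on $2B_n$ for a constant $\Lambda\ge1$ independent of $(\epsilon,\tau)$. A maximizer of $|P|$ on $B_n$ is therefore at distance at least $\delta=1/\Lambda$ from every zero of $P$. This proves the claim.

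On the other hand, (12) places every point of $B_n$ at distance less than $\sqrt\nu K^2/\kappa$ from $N_{\epsilon,\tau}$. Taking $\kappa=\sqrt\nu K^2/\delta$ gives a contradiction. □

Part (a) places no restriction on memory. It shows that a quadratic tolerance in at least one direction, which (3) imposes through its inner product term, is unavoidable.

Part (c) requires no regularity. It shows that an $(\epsilon,R)$-safe criterion that always offers a $\nu$-disc of radius $\tau$ at residual norm $\epsilon$ needs

$$
\log_2|S|\ \ge\ \nu\log_2\frac{\tau R}{C\,c\epsilon^2} \tag{13}
$$

bits of auxiliary state. The final volume count is of the same kind as the basic memory bound for convex optimization discussed in [18].

## 6 Criteria that attain or nearly attain the bounds

Let $E\subseteq\mathbb R^n$ be a subspace, and let $\Pi$ be the orthogonal projection onto it. We track the accumulated error within $E$ by a vector, and its total length outside $E$ by a scalar. Allowing a variable penalty, and starting from $w^0\in E$ and $r_0\ge0$, consider the recursions

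$$
(y^k,p^k)\in\partial F(x^k,u^k),\qquad p^k=p^{k-1}-c_ku^k, \tag{14}
$$

$$
\frac2{c_k}\Big(\big|\langle w^{k-1}-x^k,y^k\rangle\big|+r_{k-1}\|y^k-\Pi y^k\|\Big)+\|y^k\|^2\le\sigma\|u^k\|^2, \tag{15}
$$

$$
w^k=w^{k-1}-c_k\Pi y^k,\qquad r_k=r_{k-1}+c_k\|y^k-\Pi y^k\|. \tag{16}
$$

The choice $E=\mathbb R^n$ gives (3), and $E=\{0\}$ gives (5). The proof below adapts the Fejér argument of [7]. Its last step is that of Alves and Svaiter [2].

**Proposition 4** *Let $F$ be closed proper convex with a saddle point, let $\sigma\in[0,1)$, and let $\inf_kc_k>0$. For any infinite sequences satisfying (14)–(16), the following hold:*

- *$u^k\to0$ and $y^k\to0$.*
- *$F(x^k,u^k)$ converges to the optimal value, and every accumulation point of $\{x^k\}$ is a primal solution.*
- *$\{p^k\}$ converges to a dual solution.*

*Proof* Let $(x^*,p^*)$ be a saddle point. Put $r^*=\|x^*-\Pi x^*\|$, $\eta_k=\|y^k-\Pi y^k\|$, and

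$$
V_k=\|p^k-p^*\|^2+\|w^k-\Pi x^*\|^2+(r_k-r^*)^2.
$$

Monotonicity of $\partial F$ gives $\langle y^k,x^k-x^*\rangle+\langle u^k,p^k-p^*\rangle\ge0$. Together with (14), this yields

$$
\|p^k-p^*\|^2-\|p^{k-1}-p^*\|^2\le2c_k\langle y^k,x^k-x^*\rangle-c_k^2\|u^k\|^2. \tag{17}
$$

Since $w^{k-1}\in E$, the updates (16) give

$$
\begin{aligned}
\|w^k-\Pi x^*\|^2-\|w^{k-1}-\Pi x^*\|^2&=-2c_k\langle y^k,w^{k-1}-\Pi x^*\rangle+c_k^2\|\Pi y^k\|^2,\\
(r_k-r^*)^2-(r_{k-1}-r^*)^2&=2c_k\eta_k(r_{k-1}-r^*)+c_k^2\eta_k^2.
\end{aligned}
$$

We add these three relations and use $|\langle y^k,x^*-\Pi x^*\rangle|\le\eta_kr^*$, followed by (15):

$$
\begin{aligned}
V_k-V_{k-1}&\le2c_k\big(\langle y^k,x^k-w^{k-1}\rangle+r_{k-1}\eta_k\big)+c_k^2\|y^k\|^2-c_k^2\|u^k\|^2\\
&\le-(1-\sigma)c_k^2\|u^k\|^2.
\end{aligned}
$$

Thus $\{V_k\}$ converges, $\{p^k\}$ and $\{w^k\}$ are bounded, and $c_ku^k\to0$. Because $\inf_kc_k>0$, condition (15) shows that $u^k$, $y^k$, and $\langle y^k,x^k-w^{k-1}\rangle$ all tend to zero. Hence $\langle y^k,x^k-x\rangle\to0$ for every fixed $x$.

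Write $F^*=F(x^*,0)$. The subgradient inequalities at $(x^*,0)$ and $(x^k,u^k)$ give

$$
F^*+\langle p^*,u^k\rangle\le F(x^k,u^k)\le F^*+\langle y^k,x^k-x^*\rangle+\langle p^k,u^k\rangle.
$$

Therefore $F(x^k,u^k)\to F^*$. By lower semicontinuity, accumulation points of $\{x^k\}$ are optimal.

Let $\bar p$ be an accumulation point of $\{p^k\}$. Passing to the limit along a subsequence in

$$
F(x,u)\ge F(x^k,u^k)+\langle y^k,x-x^k\rangle+\langle p^k,u-u^k\rangle
$$

gives $F(x,u)\ge F^*+\langle\bar p,u\rangle$ for all $(x,u)$. So $(x^*,\bar p)$ is a saddle point.

If $\hat p$ is another accumulation point, subtracting the two corresponding sequences $V_k$ shows that $\|p^k-\bar p\|^2-\|p^k-\hat p\|^2$ converges. Both $\|\bar p-\hat p\|^2$ and its negative are subsequential limits, so $\bar p=\hat p$. □

For a fixed penalty and $0<\sigma<1$, conditions (15)–(16) define a safe semialgebraic criterion. If $\dim E=\nu+1$, it is relative in $\nu$ directions, because it accepts every $y\in E\cap(w-x)^\perp$ with $\|y\|\le\sqrt\sigma\|u\|$. It stores $\dim E+1$ numbers, and $r$ can be omitted when $E=\mathbb R^n$.

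For $m\ge2$, let $d(\nu)$ be the least memory of a safe semialgebraic criterion that is relative in $\nu$ directions. Propositions 2 and 4 give

$$
d(0)=1,\qquad d(n-1)=n,\qquad\nu+1\le d(\nu)\le\nu+2\quad(0<\nu<n-1). \tag{18}
$$

The order of the tolerance in parts (a) and (b) of Proposition 3 is also correct. Apply (5) to $F_{z,\epsilon}$ with $\|z\|\le R$ and $p^0=0$. The inequality $V_k\le V_0$ gives $r_k\le2R+\|p^*\|$, and $p^*$ can be taken to be $c\epsilon$ times a fixed vector. For $c\epsilon\le R$, every stage reached therefore accepts all errors up to a constant multiple of $c\epsilon^2/R$.

Finally, rounding $w$ to a grid, as one does for gradient descent with limited memory [18], nearly matches (13).

**Proposition 5** *Let $1\le\nu\le n-1$ and $\epsilon,R,\tau>0$, and put $\kappa=\tau R/(c\epsilon^2)$. There is an $(\epsilon,R)$-safe criterion that always accepts a $\nu$-disc of errors of radius $\tau$ and has*

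$$
|S|=\big\lceil64(\nu+1)\kappa^2\big\rceil^{\nu+1}.
$$

*Proof* Let $E=\mathbb R^{\nu+1}\times\{0\}$, $J=\lceil64(\nu+1)\kappa^2\rceil$, and $\alpha=c\epsilon^2/(4\tau^2)$. Divide $[-R,R]$ into $J$ equal intervals. Let $S\subset E$ consist of the vectors whose first $\nu+1$ coordinates are midpoints of these intervals.

In state $w$, accept a record if

$$
\|y\|\le\tau\qquad\text{and}\qquad|\langle w-x,\Pi y\rangle|+2R\|y-\Pi y\|\le c\epsilon^2/8.
$$

This test satisfies (T) and accepts the required disc. To obtain the next state $w^+$, clip the first $\nu+1$ coordinates of $w-\alpha\Pi y$ to $[-R,R]$ and round them to the nearest midpoints.

Let $(x^*,p^*)$ be a saddle point of a problem whose domain satisfies $\|x\|\le R$. Clipping does not increase the distance to $\Pi x^*$. Rounding moves each coordinate by at most $R/J$, so it adds at most $4(\nu+1)R^2/J$ to the squared distance. Both this quantity and $\alpha^2\tau^2$ are at most $\alpha c\epsilon^2/4$. Therefore

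$$
\|w^+-\Pi x^*\|^2\le\|w-\Pi x^*\|^2-2\alpha\langle\Pi y,w-x^*\rangle+\alpha c\epsilon^2/2.
$$

For a valid accepted record, we also have

$$
\langle y,x-x^*\rangle\le\langle\Pi y,w-x^*\rangle+c\epsilon^2/8.
$$

By (17), the nonnegative quantity $\|p-p^*\|^2+(c/\alpha)\|w-\Pi x^*\|^2$ decreases by at least $c^2\epsilon^2/4$ at every step with $\|u\|\ge\epsilon$. No infinite run consists of such steps. □

For fixed $n$, $M$, $m\ge2$, and $1\le\nu\le n-1$, the necessary number of bits thus lies between $\nu\log_2\kappa-O(1)$ and $2(\nu+1)\log_2\kappa+O(1)$ as $\kappa\to\infty$.

## 7 Concluding discussion

The auxiliary sequence of Eckstein and Silva serves two separate purposes. First, it carries information across an unbounded number of iterations. Proposition 1 shows that some such device is indispensable, and (5) shows that one scalar is enough. Second, it permits a tolerance proportional to the residual in all directions but one. No safe criterion can remove the last exception, and no semialgebraic one can offer the same guarantee with fewer than $n$ auxiliary numbers.

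The lower bounds concern criteria that must work with every solver and with the ordinary multiplier update. They apply to any criterion valid for all penalty sequences, since constant sequences are among them. They do not exclude convergence theorems that rely on a particular solver or on an unbounded penalty.

Three questions remain open. The values of $d(\nu)$ for $0<\nu<n-1$ are determined in (18) only to within one. Propositions 2 and 3 use nonsmooth polyhedral problems, and we have not proved them for criteria required to be safe only on smooth problems. Finally, our closed path uses two multipliers, and we do not know whether a bounded window suffices when there is a single constraint.
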